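# When Kernel Regression Obeys the Strong Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Nadaraya–Watson estimate converges almost surely, at almost every point, for every distribution with an integrable response. We obtain two results. First, the unmodified estimate does have this property when its bandwidth is matched to the tail of its kernel. The bandwidth $n^{-1/\log\log n}$ works for the window and Gaussian kernels. A kernel with tail $|u|^{-\beta}$ allows $n^{-\alpha}$ for every $0<\alpha<1/\beta$. Second, our sufficient condition, which is the convergence of an explicit series, is also necessary. This determines all admissible regular bandwidth sequences for kernels with compact support, exponential tails or polynomial tails, in every dimension. We end by showing that a heavy-tailed kernel combines the strong law with a rate exponent arbitrarily close to the minimax one for Lipschitz regression.

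## 1 Introduction

A sample mean converges almost surely as soon as the expectation exists. Kernel regression (Nadaraya, 1964; Watson, 1964) is the local version of a sample mean, so one would like it to converge under the same hypothesis, whatever the law of the covariates. Kozek et al. (1998) call this a *universal strong law of large numbers for conditional expectations*. Convergence in probability has been known in this generality since Devroye (1981) and Greblicki et al. (1984). For almost sure convergence, we know of no published choice of kernel and bandwidth that achieves it.

One line of work keeps the estimate and restricts the distribution. It requires bounded responses, more than a first moment, or a regular covariate law (Greblicki et al., 1984; Mukerjee, 1989; Kozek et al., 1998; Walk, 2010). Another line allows all distributions and changes the estimate, by truncating the responses, making it recursive or using nearest neighbors (Algoet and Györfi, 1999; Walk, 2001, 2008). Neither says whether the original estimate can be tuned to obey the law.

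**Contributions.** We answer this question and identify the tunings that work.

1. **A universal strong law for the unmodified estimate.** We give a summability condition on the bandwidths under which $\mathbb E|Y|<\infty$ suffices. Every kernel we consider admits such bandwidths. Kernels with polynomial tails admit polynomially small ones.
2. **An exact converse.** If the condition fails, there is a distribution with an integrable response for which the estimate is almost surely unbounded at almost every point.

The condition can be evaluated by hand, which gives the sharp thresholds in Section 7.

## 2 Preliminaries

**The Estimate.** Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=\mathbb E[Y\mid X=x]$. With $K_h(u)=K(u/h)$ and $0/0=0$, define

$$m_n(x)=\frac{\sum_{i\le n}Y_iK_{h_n}(x-X_i)}{\sum_{i\le n}K_{h_n}(x-X_i)},\qquad D_h(x)=\mathbb EK_h(x-X),\qquad N_n(x)=nD_{h_n}(x).$$

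We call $N_n(x)$ the *local sample size*.

**Kernels.** We take $K(u)=H(|u|)$, where $H\ge0$ is bounded, nonincreasing and positive near zero. We consider three types of tail, and attach a function $G$ to each.

| Type | Behavior for large $r$ | Examples | $G(\rho)$ |
|---|---|---|---|
| compact | $H(r)=0$ | window, Epanechnikov | $\infty$ |
| exponential | $-\log H(r)\asymp r^\gamma$, $\gamma>0$ | Gaussian, Laplace, sech | $\exp(\rho^\gamma)$ |
| polynomial | $H(r)\asymp r^{-\beta}$, $\beta>d$ | Cauchy, Student | $2\rho^\beta$ |

We refer to the first two types as *light*.

**Bandwidths.** Throughout, the bandwidths are positive, deterministic and *regular*: $h_n$ is nonincreasing, $h_n\to0$, and $V(n)=nh_n^d$ is nondecreasing. Regularity implies

$$1\le h_n/h_{n'}\le n'/n\qquad(n\le n').\tag{1}$$

The *epoch* of $n$ is the integer $k(n)$ with $2^{-k(n)-1}<h_n\le2^{-k(n)}$. Each epoch contains finitely many $n$.

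**Main Objective.** We want to know for which $K$ and $(h_n)$ the following *universal strong law* holds:

$$\boxed{\ \mathbb E|Y|<\infty\quad\Longrightarrow\quad m_n(x)\to m(x)\ \text{ almost surely, for $\mu$-almost every }x.\ }$$

## 3 Structure of Results

**The Obstacle.** The classical strong law uses the fact that a response of size $y$ is comparable to the sample size during only a bounded number of doublings of $n$. The local sample size need not behave in this way. For a singular $\mu$, it can stay nearly constant while the bandwidth halves many times. Responses of one size then get many chances to disturb the estimate.

**Chains.** We describe the times at which such a stall is possible. Sample sizes $n_1<\dots<n_L$ form a *chain* of length $L$ if

$$\frac{h_{n_i}}{h_{n_j}}\ge2\quad\text{and}\quad\frac{n_j}{n_i}\le G\Big(\frac{h_{n_i}}{h_{n_j}}\Big)\qquad\text{for all }i<j.$$

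Roughly, the second inequality says that the kernel discards distant mass at least as fast as new data arrive. Heavier tails leave fewer chains. Every subsequence of a chain is a chain.

The *weight* of a chain is $n_1/n_L$, which is at most $2^{1-L}$ by (1). Let $w_L(k)$ be the largest weight of a chain of length $L$ that starts in epoch $k$, or zero if there is none.

**Theorem 1.** *For a kernel of any of the three types and regular bandwidths, the universal strong law holds if and only if*

$$\sum_k w_L(k)<\infty\quad\text{for some }L.\tag{S}$$

Sufficiency is Proposition 1 and necessity is Proposition 2.

**Main Proof Technique.** For sufficiency, we remove a set of small $\mu$-measure outside which the local sample size cannot stall along a long chain. This yields an occupation bound for $N_n$, and the bound makes Kolmogorov's truncation argument work. For necessity, we use chains to build a Cantor-type measure on which stalls recur.

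**Normalization.** Multiplying $K$ by a constant does not change $m_n$. Dilating $K$ amounts to multiplying all bandwidths by a constant. This preserves chains, and each new epoch meets at most two old ones, so it preserves (S). We therefore assume $H\le1$ and $H(1)>0$. The letters $c,C$ denote positive constants that may change from line to line.

## 4 Convergence Under Summable Weights

In this section we assume (S). Constants may depend on $d$, $H$ and the bandwidth sequence. Let $\mathcal T=\{1,2,4,\dots\}$ and $\Phi(v)=\log(1+v^2)$.

**Reduction to a Series.** The following lemma, proved in Appendix A, handles the randomness of the sample.

**Lemma 2 (Series Criterion).** *Suppose $V(n)\to\infty$, $Y\ge0$ and $\mathbb EY<\infty$. Set*

$$S(x)=\sum_{t\in\mathcal T}t\,\mathbb E\,\Phi\Big(\frac{YK_{2h_t}(x-X)}{N_t(x)}\Big).$$

*For $\mu$-almost every $x$ with $S(x)<\infty$, almost surely $N_n(x)^{-1}\sum_{i\le n}Y_iK_{h_n}(x-X_i)\to m(x)$.*

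**Two Facts About Chains.** The next two lemmas are proved in Appendix B.

**Lemma 3 (Growth).** *Under (S), there is $\eta>0$ with $V(n)/V(n')\le C(n/n')^\eta$ for all $n\le n'$. In particular, $V(n)\to\infty$.*

**Lemma 4 (Extraction).** *Let $B,R\ge2$. Suppose $t_1<\dots<t_e$ lie in distinct epochs and $(t_j/t_i)H(Rh_{t_i}/h_{t_j})\le B$ for all $i<j$. Then they contain a chain of length at least $e/(C\log(BR))$.*

**Removing Long Stalls.** Let $\mathcal Q_k$ be a grid partition of $\mathbb R^d$ into cubes of diameter $2^{-k-1}$. If $x\in Q\in\mathcal Q_{k(n)}$, then

$$N_n(x)\ge H(1)\,n\mu(Q).\tag{2}$$

Call $Q'\in\mathcal Q_{k'}$ *$(\ell,M)$-exceptional* if there are a chain $n_1<\dots<n_M$ from some epoch $k$ to epoch $k'$ and a cube $Q\in\mathcal Q_k$ such that

$$\operatorname{dist}(Q,Q')\le2^{\ell+1-k},\qquad n_M\mu(Q')\le2n_1\mu(Q).$$

**Lemma 5 (Exceptional Cubes).** *For all integers $\ell\ge0$ and $M\ge\lceil2/\eta\rceil L$, where $L$ is as in (S), the union of the $(\ell,M)$-exceptional cubes has $\mu$-measure at most $C2^{d\ell-\eta M/4}$.*

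*Proof.* Fix epochs $k<k'$ joined by a chain of length $M$, and put $g=k'-k\ge M-1$. Take such a chain of largest weight $w=n_1/n_M$.

A cube $Q\in\mathcal Q_k$ witnesses at most $C2^{d(\ell+g)}$ exceptional cubes of $\mathcal Q_{k'}$, each of measure at most $2w\mu(Q)$. Summing over $Q$, the pair $(k,k')$ contributes at most $C2^{d\ell}2^{dg}w$. Since $h_{n_1}/h_{n_M}\ge2^{g-1}$, Lemma 3 gives

$$2^{dg}w\le2^d\,V(n_1)/V(n_M)\le Cw^\eta .$$

We bound $w$ in two ways. By (1), $w\le2^{1-g}$. The chain also contains $\lceil2/\eta\rceil$ successive disjoint chains of length $L$, and $w$ is at most the product of their weights. Hence $w^{\eta/2}\le\max_{k\le j\le k'}w_L(j)$. Together,

$$w^\eta\le C2^{-\eta g/2}\sum_{j=k}^{k+g}w_L(j).$$

Summing over $k$ and $g$ bounds the total measure by

$$C2^{d\ell}\sum_{g\ge M-1}(g+1)2^{-\eta g/2}\sum_jw_L(j)\le C2^{d\ell-\eta M/4}.\qquad\square$$

Fix $\varepsilon>0$ and put $M_\ell=M_0(\ell+1)$. Let $F$ be the set of points that lie in no $(\ell,M_\ell)$-exceptional cube for any $\ell\ge0$. By Lemma 5, we can choose $M_0$ so that $\mu(F)\ge1-\varepsilon$. For the rest of the section, constants may also depend on $\varepsilon$.

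**Bounding the Occupation.** The central estimate limits how much mass near a given point can have a small local sample size, summed over all scales.

**Lemma 6 (Occupation Bound).** *For $z\in\mathbb R^d$, an integer $\ell\ge0$ and $\lambda>0$, let*

$$A_t=\{x\in F:\ |x-z|\le2^\ell h_t,\ N_t(x)\le\lambda\}.$$

*Then $\sum_{t\in\mathcal T}t\mu(A_t)\le C(\ell+1)^22^{d\ell}\lambda$, with $C$ independent of $z$, $\ell$ and $\lambda$.*

*Proof.* Call $(t,Q)$ *active* if $t\in\mathcal T$, $Q\in\mathcal Q_{k(t)}$, $\mu(Q)>0$ and $Q$ meets $A_t$. By (2), an active pair has $t\mu(Q)\le\lambda':=\lambda/H(1)$. Assign it to class $i\ge0$ if

$$2^{-i-1}\lambda'<t\mu(Q)\le2^{-i}\lambda'.$$

In epoch $k$, active cubes meet the ball of radius $2^{\ell-k}$ around $z$, so there are at most $C2^{d\ell}$ of them. Each appears in at most one pair of class $i$, because $t$ is a power of two. If $e_i$ denotes the number of epochs containing a pair of class $i$, then

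$$\sum_tt\mu(A_t)\le C2^{d\ell}\lambda\sum_{i\ge0}2^{-i}e_i.\tag{3}$$

Take finitely many pairs $(t_1,Q_1),\dots,(t_e,Q_e)$ of class $i$ from distinct epochs, in increasing order. Choose $x_b\in Q_b\cap A_{t_b}$. For $a<b$, all of $Q_a$ lies within $2^{\ell+2}h_{t_a}$ of $x_b$. Therefore

$$\lambda\ge N_{t_b}(x_b)\ge t_b\,\mu(Q_a)\,H\Big(2^{\ell+2}\frac{h_{t_a}}{h_{t_b}}\Big)\ge2^{-i-1}\lambda\,\frac{t_b}{t_a}\,H\Big(2^{\ell+2}\frac{h_{t_a}}{h_{t_b}}\Big).$$

By Lemma 4, these times contain a chain of length at least $e/(C(i+\ell+1))$.

They cannot contain a chain of length $M_\ell$. If one ran from $t_a$ to $t_b$, we would have $\operatorname{dist}(Q_a,Q_b)\le2^{\ell+1-k(t_a)}$ and $t_b\mu(Q_b)\le2t_a\mu(Q_a)$. Then $Q_b$ would be $(\ell,M_\ell)$-exceptional, contradicting $x_b\in F$.

Thus $e_i\le C(i+\ell+1)(\ell+1)$, and (3) gives the claim. $\square$

**Proposition 1 (Strong Law Under Summable Weights).** *Condition (S) implies the universal strong law.*

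*Proof.* First let $Y\ge0$. Put $a_0=1$ and $a_\ell=H(2^{\ell-2})$ for $\ell\ge1$. If $\ell\ge0$ is the least integer with $|x-z|\le2^\ell h_t$, then $K_{2h_t}(x-z)\le a_\ell$. For fixed $z$ and $y\ge0$, the layer-cake formula and Lemma 6 give

$$
\begin{aligned}
\sum_{t\in\mathcal T}t\int_F\Phi\Big(\frac{yK_{2h_t}(x-z)}{N_t(x)}\Big)\mu(dx)
&\le\sum_{\ell\ge0}\int_0^\infty\Phi'(v)\sum_{t\in\mathcal T}t\,\mu\Big\{x\in F:|x-z|\le2^\ell h_t,\ N_t(x)\le\frac{ya_\ell}v\Big\}dv\\
&\le Cy\sum_{\ell\ge0}a_\ell(\ell+1)^22^{d\ell}\int_0^\infty\frac{2\,dv}{1+v^2}\ \le\ Cy .
\end{aligned}
$$

The last series converges for all three kernel types. Averaging over $(z,y)=(X,Y)$ gives $\int_FS\,d\mu\le C\,\mathbb EY$. Since $\varepsilon$ was arbitrary, $S<\infty$ $\mu$-almost everywhere. By Lemma 3, Lemma 2 applies.

For a general integrable $Y$, apply this conclusion to $Y^+$, to $Y^-$ and to the constant $1$. After division by $N_n(x)$, the numerator of $m_n(x)$ tends to $m(x)$ and the denominator tends to $1$. $\square$

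## 5 Divergence Under Non-Summable Weights

In this section constants depend only on $H$.

**Choosing Chains.** We need chains whose terms interact weakly and which lie far from one another. Both lemmas below are proved in Appendix B.

**Lemma 7 (Thinning).** *There is an integer $g_0\ge3$ with the following property. Let $n_1<\dots<n_L$ consist of every $g_0$-th term of a chain, and put $b_s=h_{n_s}$. Then $b_{s+1}\le b_s/8$, and for all $s'\le s$ and $\rho\ge1/2$,*

$$\frac{n_s}{n_{s'}}H\Big(\rho\frac{b_{s'}}{b_s}\Big)\le\begin{cases}C\rho^{-\beta}&\text{for polynomial kernels,}\\ C\rho^{-1}2^{-(s-s')}&\text{for light kernels.}\end{cases}\tag{4}$$

We call such a chain *thin*.

**Lemma 8 (Spacing).** *Suppose (S) fails, and let $L\ge2$ and $\delta>0$. There is a finite list of thin chains of length $L$, with all bandwidths at most $\delta$ and total weight at least $1$, that is spaced as follows. If a chain has weight $v$ and last bandwidth $b$, the next has first bandwidth at most $vb/(8L)$.*

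**Proposition 2 (Divergence Under Non-Summable Weights).** *If (S) fails, there is a distribution with $X$ bounded, $Y\ge0$ and $\mathbb EY<\infty$ such that $\limsup_nm_n(x)=\infty$ almost surely, for $\mu$-almost every $x$.*

*Proof.* **Step 1: stages.** For $\nu=1,2,\dots$, take a list from Lemma 8 with $L=\lceil\exp(\nu^3)\rceil$. Concatenate these lists and call the $j$-th chain *stage $j$*. Denote its length by $L_j$, its terms by $n_{j,s}$, its bandwidths by $b_{j,s}$, its weight by $v_j$ and its list number by $\nu_j$. Choosing each $\delta$ small enough, we have for all $j$

$$b_{j+1,1}\le\frac{v_j\,b_{j,L_j}}{8L_{j+1}}.\tag{5}$$

When the stage is clear, we omit $j$. For $1\le s\le L$, define

$$u_s=\frac1{L+1-s},\qquad Z=\sum_s\frac{u_s}{n_s},\qquad p_s=\frac{u_s}{Zn_s},\qquad r_s=R_sb_s,$$

where $R_s=u_s^{-1/\beta}$ for polynomial kernels and $R_s=1$ for light kernels. In both cases $1\le R_s\le L$, $R_L=1$, $H(R_s)\ge cu_s$ and $r_{s+1}\le r_s/8$.

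By (1), $n_{s+1}\ge8n_s$. Hence $p_{s+1}\le p_s/4$ and $Z\le\frac43u_1/n_1$. It follows that $p_s\ge p_L\ge\frac34Lv\ge v$.

**Step 2: the covariate.** Let $\sigma_1,\sigma_2,\dots$ be independent *digits* with $\mathbb P(\sigma_j=s)=p_{j,s}$. Place $X$ on the first coordinate axis, at $\sum_jr_{j,\sigma_j}$.

By (5), $\sum_{i>j}r_{i,1}\le r_{j,L_j}/7$, so $X$ is bounded. Consider two points whose digits agree before stage $j$ and equal $s'\le s$ at stage $j$. Their distance is at most $r_{j,s'}$. If $s'<s$, it is at least $r_{j,s'}/2$.

Let $P_j=\prod_{i<j}p_{i,\sigma_i}$ be the probability of the first $j-1$ digits, and set $\lambda_j=P_j/Z_j$. We have $P_j\ge\prod_{i<j}v_i$. By (1) and (5), $n_{i+1,1}\ge8n_{i,L_i}=8n_{i,1}/v_i$. Thus, for every $s$,

$$u_{j,s}\lambda_j\ge\tfrac34P_jn_{j,1}\ge\tfrac34\,8^{j-1}.\tag{6}$$

Taking $s=1$ shows that $\lambda_j\ge1$.

**Step 3: the response.** In each list, $\sum_jp_{j,L_j}\ge\sum_jv_j\ge1$. We can therefore choose $\theta_j\in(0,1]$ with $\sum_{j:\nu_j=\nu}\theta_jp_{j,L_j}=\nu^{-3}$. With $U$ independent and uniform on $[0,1]$, set

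$$Y=\sum_j\nu_j\lambda_j\,\mathbf 1\{\sigma_j=L_j,\ U\le\theta_j/\lambda_j\}.$$

Then $\mathbb EY=\sum_j\nu_j\theta_jp_{j,L_j}=\sum_\nu\nu^{-2}<\infty$.

**Step 4: the denominator.** Fix a test point $x$ with digits $s_1,s_2,\dots$, and evaluate $P_j$ and $\lambda_j$ at these digits. Fix a stage $j$, and write $s=s_j$ and $n=n_{j,s}$. We claim that

$$N_n(x)\le Cu_s\lambda_j.\tag{7}$$

We split the points contributing to $N_n(x)$ into three groups.

* Points that agree with $x$ before stage $j$ and have digit at least $s$ there contribute at most $\frac43nP_jp_s=\frac43u_s\lambda_j$.

* Points that agree before stage $j$ and have digit $s'<s$ there contribute at most
$$\lambda_j\sum_{s'<s}u_{s'}\frac{n_s}{n_{s'}}H\Big(\frac{R_{s'}b_{s'}}{2b_s}\Big).$$
By (4), the sum is at most $C\sum_{s'<s}u_{s'}^2$ for polynomial kernels and $C\sum_{s'<s}u_{s'}2^{-(s-s')}$ for light kernels. Both are at most $Cu_s$.

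* Points that first differ from $x$ at a stage $i<j$ have mass at most $P_i$ and distance at least $b_{i,L_i}/2$. Apply (4) with $s'=1$ and $\rho=b_{i,L_i}/(2b_{j,1})\ge1$, and then (5). Their contribution is at most
$$CP_in_{j,1}\frac{b_{j,1}}{b_{i,L_i}}\le CP_in_{j,1}\prod_{l=i}^{j-1}\frac{v_l}8\le C\,8^{i-j}P_jn_{j,1}.$$
By (6), the sum over $i<j$ is at most $Cu_s\lambda_j$.

This proves (7). The denominator of $m_n(x)$ has mean $N_n(x)$ and variance at most $N_n(x)$. By Chebyshev's inequality, (6) and (7), it exceeds its mean by $u_s\lambda_j$ with probability at most $C8^{-j}$. So, almost surely, it is at most $Cu_s\lambda_j$ for all large $j$.

**Step 5: the numerator.** Call an observation a *hit* at stage $j$ if it shares its first $j-1$ digits with $x$, has digit $L_j$ at stage $j$, and has $U\le\theta_j/\lambda_j$. Each observation is a hit with probability

$$P_j\,p_{j,L_j}\,\theta_j/\lambda_j=\theta_j/n_{j,L_j}.$$

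Let $E_j$ be the event that some observation with index in $(n/2,n]$ is a hit. A hit lies within $r_s$ of $x$, so it adds at least $\nu_j\lambda_jH(R_s)\ge c\nu_ju_s\lambda_j$ to the numerator. By Step 4, almost surely, $E_j$ implies $m_n(x)\ge c\nu_j$ for all large $j$.

For fixed $x$, the events $E_j$ involve disjoint sets of observations and are independent. Moreover,

$$\mathbb P(E_j)\ge1-e^{-\zeta_j/2}\ge\zeta_j/4,\qquad\zeta_j=\theta_j\,n_{j,s_j}/n_{j,L_j}\in[0,1].$$

Now draw the digits of $x$ at random, so that $x\sim\mu$. The $\zeta_j$ are independent, and

$$\mathbb E\zeta_j=\theta_jp_{j,L_j}\sum_su_{j,s}\ge\theta_jp_{j,L_j}\log L_j.$$

Each list therefore contributes at least $1$ to $\sum_j\mathbb E\zeta_j$. Independent $[0,1]$-valued variables whose means have infinite sum have infinite sum almost surely. Hence $\sum_j\zeta_j=\infty$ for $\mu$-almost every $x$.

For each such $x$, the second Borel–Cantelli lemma shows that infinitely many $E_j$ occur almost surely. Since $\nu_j\to\infty$, the proposition follows. $\square$

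## 6 Related Work

**Pointwise Consistency of the Kernel Estimate.** Devroye (1981) and Greblicki et al. (1984) prove convergence in probability for integrable responses when $h_n\to0$ and $nh_n^d\to\infty$. They obtain almost sure convergence for bounded responses when $nh_n^d/\log n\to\infty$. Mukerjee (1989), Kozek et al. (1998) and Walk (2010) treat unbounded responses, with either a condition on $\mu$ or a moment condition stronger than integrability. The weakest published distribution-free moment condition we know of is $\mathbb E|Y|\log^+|Y|<\infty$. Proposition 1 needs only $\mathbb E|Y|<\infty$, and Proposition 2 shows that its restriction on the bandwidth cannot be relaxed among regular sequences.

**Other Estimates.** Universal strong laws are known for truncated estimates (Algoet and Györfi, 1999), recursive and semi-recursive estimates (Walk, 2001), and nearest neighbor estimates (Walk, 2008). See also Györfi et al. (2002). In our result the responses are untouched, and all observations share one deterministic bandwidth.

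**Integrated Error.** Walk (2005) and Hansmann et al. (2019) study almost sure convergence of $\int(m_n-m)^2d\mu$ for square-integrable responses. That mode of convergence does not imply convergence at almost every point.

**Techniques.** Lemma 2 combines Kolmogorov's truncation, a monotonicity argument in the manner of Etemadi (1981), and the kernel differentiation lemma of Greblicki et al. (1984). Bounding denominators by the masses of cubes, as in (2), is the usual covering argument (Devroye and Wagner, 1980; Devroye and Krzyżak, 1989). That argument treats one bandwidth at a time, whereas Lemma 6 controls the sum over all of them.

## 7 Examples

**Explicit Criteria.** Let $\tau_k=\min\{n:h_n\le2^{-k}\}$. The statements in this section are proved in Appendix C.

**Corollary 1.** *Let the bandwidths be regular.*

1. *If $\sum_{k\ge1}\tau_k/\tau_{k+L}<\infty$ for some $L$, the universal strong law holds for all three kernel types. For compact kernels, this condition is also necessary.*
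2. *Suppose $\log(\tau_{k+1}/\tau_k)\asymp\varphi(k)$ for large $k$, with $\varphi\ge1$ nondecreasing. For compact kernels, the law holds if and only if $\liminf\varphi(k)/\log k>0$. For exponential kernels, it holds if and only if $\liminf\varphi(k)\log(2\varphi(k))/\log k>0$.*
3. *For light kernels, the law forces $h_n=n^{-o(1)}$.*
4. *For polynomial kernels and $h_n=n^{-\alpha}$ with $0<\alpha\le1/d$, the law holds if and only if $\alpha\beta<1$.*

The table shows exactly when the law holds for two families of bandwidths, defined by these formulas for large $n$. Here $a>0$ and $b\in\mathbb R$.

| Kernel | $h_n=n^{-\alpha}$ | $h_n=n^{-a(\log\log\log n)^b/\log\log n}$ |
|---|---|---|
| compact | never | $b\le0$ |
| exponential | never | $b\le1$ |
| polynomial | $\alpha<1/\beta$ | always |

**The Cost in Accuracy.** With a heavy tail, the restriction on the bandwidth costs little.

**Corollary 2.** *Take a polynomial kernel with $\beta>d+2$, and $h_n=n^{-\alpha}$ with $0<\alpha<1/\beta$. The universal strong law holds. If, in addition, $X$ is bounded, $m$ is Lipschitz and $\operatorname{Var}(Y\mid X)$ is bounded, then $\mathbb E\int(m_n-m)^2d\mu=O(n^{-2\alpha})$.*

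As $\beta\downarrow d+2$ and $\alpha\uparrow1/\beta$, the exponent approaches the minimax value $2/(d+2)$ (Stone, 1982).

## 8 Practical Advice

> If only a first moment can be trusted, use $K(u)=(1+|u|^2)^{-\beta/2}$ with $\beta$ slightly above $d+2$, and $h_n=n^{-\alpha}$ with $\alpha$ slightly below $1/\beta$. With a Gaussian or window kernel, $h_n=n^{-1/\log\log n}$ gives the same almost sure guarantee, but polynomially small bandwidths do not.

## 9 Conclusions

The Nadaraya–Watson estimate obeys a universal strong law under a first moment, without truncation or recursion, provided its bandwidths are suitably chosen. For regular bandwidths and the standard kernel types, condition (S) describes the suitable choices exactly. It involves the kernel only through its tail.

## 10 Limitations

Theorem 1 does not cover data-dependent bandwidths, or sequences for which $h_n$ or $nh_n^d$ is not monotone. It also leaves out signed kernels and tails that fall between our three types. The distributions in Proposition 2 are singular and are built for the given kernel and bandwidths, so they describe worst-case behavior.

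## Appendix A: The Series Criterion

### A.1 Differentiation

We use two standard facts about a probability measure $\mu$ on $\mathbb R^d$ (Mattila, 1995, Chapter 2; Devroye, 1981). Given $f\in L^1(\mu)$, for $\mu$-almost every $x$,

$$\liminf_{h\to0}\frac{\mu(B(x,h))}{h^d}>0,\qquad\lim_{h\to0}\frac1{\mu(B(x,h))}\int_{B(x,h)}|f-f(x)|\,d\mu=0.$$

The first gives $D_h(x)\ge c(x)h^d$ for small $h$. Together they imply

$$\frac1{D_h(x)}\int K_h(x-z)f(z)\,\mu(dz)\to f(x)\qquad(h\to0).\tag{8}$$

To see this, write $K_h(x-z)=\int_0^1\mathbf 1\{K_h(x-z)>v\}\,dv$. For $v\ge H(\delta/h)$, the level set is empty or is an open or closed ball around $x$ of radius at most $\delta$. Hence

$$\int K_h(x-z)|f(z)-f(x)|\,\mu(dz)\le\omega(\delta)D_h(x)+H(\delta/h)\big(\|f\|_1+|f(x)|\big),$$

where $\omega(\delta)\to0$ as $\delta\to0$. Since $H(r)=o(r^{-d})$, this proves (8).

### A.2 Proof of Lemma 2

Let $f_M(z)=\mathbb E[Y\mathbf 1\{Y>M\}\mid X=z]$ for $M\in\mathbb N$. For $\mu$-almost every $x$, we have $N_n(x)\to\infty$ and $f_M(x)\to0$, and (8) holds for $m$ and for every $f_M$. Fix such an $x$ in the support of $\mu$ with $S(x)<\infty$. Write

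$$T(n,h)=\frac1{nD_h(x)}\sum_{i\le n}Y_iK_h(x-X_i).$$

**Blocks.** Fix $q>1$. For $t\in\mathcal T$ and $l\ge0$, let

$$I_{t,l}=\{n\in(t/2,t]:\ q^l\le D_{h_n}(x)/D_{h_t}(x)<q^{l+1}\}.$$

These finite sets partition the positive integers. In each nonempty block, select the smallest bandwidth $h^-$ and the largest bandwidth $h^+$. By (1), both lie in $[h_t,2h_t]$. Since $Y\ge0$ and $K_h$ is nondecreasing in $h$,

$$q^{-1}T(n,h^-)\le T(n,h_n)\le q\,T(n,h^+)\qquad(n\in I_{t,l}).\tag{9}$$

**Fluctuations.** For a selected bandwidth $h$ of $I_{t,l}$, put $\xi_i=Y_iK_h(x-X_i)/(tD_h(x))$. Truncation at $1$ and Kolmogorov's maximal inequality give, for $\delta>0$,

$$\mathbb P\Big(\max_{n\le t}\Big|\sum_{i\le n}\xi_i-n\,\mathbb E\min(\xi_1,1)\Big|>\delta\Big)\le(1+\delta^{-2})\,t\,\mathbb E\min(\xi_1^2,1).$$

We have $\xi_1\le q^{-l}Y_1K_{2h_t}(x-X_1)/N_t(x)$. Also, $\sum_{l\ge0}\min(q^{-2l}v^2,1)\le C_q\Phi(v)$ for all $v\ge0$. The probabilities above, summed over all blocks and selected bandwidths, are therefore at most $C_{q,\delta}S(x)<\infty$.

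By the Borel–Cantelli lemma, almost surely $T(n,h)-t\,\mathbb E\min(\xi_1,1)\to0$ as $t\to\infty$, uniformly over $n\in(t/2,t]$ and the selected bandwidths for $t$.

**Means.** By (8), $t\,\mathbb E\xi_1\to m(x)$. The event $\xi_1>1$ implies $Y_1>N_t(x)$. For each $M$ and all large $t$, it follows that

$$0\le t\,\mathbb E\xi_1-t\,\mathbb E\min(\xi_1,1)\le\frac1{D_h(x)}\int K_h(x-z)f_M(z)\,\mu(dz).$$

The right side tends to $f_M(x)$, which is arbitrarily small for large $M$. Thus $T(n,h^\pm)\to m(x)$ almost surely. Apply (9) and let $q\downarrow1$ along a sequence. $\square$

## Appendix B: Properties of Chains

### B.1 An Inequality for Exponential Tails

Suppose $n_1<\dots<n_M$ have ratios $\rho_l=h_{n_l}/h_{n_{l+1}}\ge2$ and satisfy $\log(n_{l+1}/n_l)\le A\rho_l^\gamma$. For $i\le l<j$, we have $\rho_l\le2^{-(j-i-1)}h_{n_i}/h_{n_j}$. Summing over $l$ gives

$$\log\frac{n_j}{n_i}\le A\,(j-i)\,2^{-\gamma(j-i-1)}\Big(\frac{h_{n_i}}{h_{n_j}}\Big)^\gamma.\tag{10}$$

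### B.2 Proof of Lemma 3

Let $L$ be as in (S). Necessarily $L\ge2$. Choose an integer $a$ so large that every $\rho\ge(a/2)^{1/d}$ satisfies $\rho\ge2$ and $2\rho^d\le G(\rho)$.

Suppose $V(a^{L-1}n)\le2V(n)$, and put $n_i=a^{i-1}n$ for $i\le L$. For $i<j$,

$$\Big(\frac{h_{n_i}}{h_{n_j}}\Big)^d=\frac{n_j}{n_i}\cdot\frac{V(n_i)}{V(n_j)}\ge\frac{n_j}{2n_i}\ge\frac a2.$$

So the $n_i$ form a chain, and $w_L(k(n))\ge a^{1-L}$. By (S), this happens for only finitely many $n$. Hence $V(a^{L-1}n)>2V(n)$ for all large $n$. Iterating, and using the monotonicity of $V$, gives the lemma with $\eta=\log2/\log(a^{L-1})$. $\square$

### B.3 Proof of Lemma 4

Keep every second term and relabel. Successive bandwidths now have ratio at least $2$. For compact kernels, this is already a chain.

For exponential kernels, $H(r)\ge c\exp(-Cr^\gamma)$, so (10) applies with $A=C(\log B+R^\gamma)$. There is an integer $g\le C\log(BR)$ such that $Aj2^{-\gamma(j-1)}\le1$ for all $j\ge g$. Keeping every $g$-th term gives a chain.

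For polynomial kernels, put $J_i=t_ih_{t_i}^\beta$. The hypothesis gives $J_j\le CBR^\beta J_i$ for $i<j$. With $J_j^*=\min_{i\le j}J_i$, the integer $\lfloor\log_2(J_j/J_j^*)\rfloor$ takes at most $C\log(BR)$ values. Keep the indices with the most frequent value $p$. For two such indices $i<j$,

$$J_j<2^{p+1}J_j^*\le2^{p+1}J_i^*\le2J_i.$$

This is the chain inequality for $G(\rho)=2\rho^\beta$. $\square$

### B.4 Proof of Lemma 7

After thinning, $b_{s'}/b_s\ge2^{g_0(s-s')}$. For polynomial kernels, (4) follows with $g_0=3$ from the chain inequality and $H(r)\le Cr^{-\beta}$.

For compact kernels, choose $g_0\ge3$ with $H(2^{g_0-1})=0$. The left side of (4) then vanishes for $s'<s$. For $s'=s$, it equals $H(\rho)\le C/\rho$.

For exponential kernels, fix $c_1>0$ with $H(r)\le C\exp(-c_1r^\gamma)$. By (10) with $A=1$, a sufficiently large $g_0$ ensures

$$\log(n_s/n_{s'})\le c_12^{-\gamma-1}(b_{s'}/b_s)^\gamma.$$

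With $r=\rho b_{s'}/b_s$, the left side of (4) is then at most $C\exp(-c_1r^\gamma/2)\le C/r$. This implies (4). $\square$

### B.5 Proof of Lemma 8

Put $M=2g_0L$ and $a_k=w_M(k)$. Then $a_k\le2^{1-M}\le1/(16L)$. Since $\sum_ka_k=\infty$, there is a finite set of epochs with $2^{-k}\le\delta$, $a_k>0$ and $\sum a_k\ge18$.

Say that $k<k'$ *conflict* if $a_k<2^{-(k'-k)/3}$. Repeatedly select a remaining epoch $k$ with the largest $a_k$, and delete it together with all epochs that conflict with it. Each epoch $k'$ deleted at this step satisfies

$$a_{k'}\le\min\big(a_k,\,2^{-|k'-k|/3}\big)\le\sqrt{a_k}\;2^{-|k'-k|/6}.$$

The deleted values sum to at most $18\sqrt{a_k}$. So the selected epochs satisfy $\sum\sqrt{a_k}\ge1$, and no two of them conflict.

For each selected $k$, take a chain of length $M$ and weight $a_k$ starting in epoch $k$. One of its two halves has weight at least $\sqrt{a_k}$. Keep every $g_0$-th term of that half. The result is a thin chain of length $L$ and weight $v\ge\sqrt{a_k}\ge a_k$. By (1), its last bandwidth $b$ is at least $a_k2^{-k-1}$.

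List these chains in increasing order of $k$. If $k'$ follows $k$, the first bandwidth of its chain is at most

$$2^{-k'}\le a_k^32^{-k}\le2a_kvb\le vb/(8L).\qquad\square$$

## Appendix C: Proofs for the Examples

### C.1 Proof of Corollary 1

By (1), $\tau_k$ lies in epoch $k$ for all large $k$. For such $k$, the definition of a chain gives the following observation.

$(\dagger)$ *Let $g\ge2$. Suppose the kernel is compact, or it is exponential and $\log(\tau_{k+Lg}/\tau_k)\le2^{\gamma(g-1)}$. Then $\tau_k,\tau_{k+g},\dots,\tau_{k+(L-1)g}$ is a chain, so $w_L(k)\ge\tau_k/\tau_{k+Lg}$.*

**Part 1.** The terms of a chain lie in distinct epochs. Hence $w_{L+2}(k)\le\tau_{k+1}/\tau_{k+1+L}$ for every kernel. The converse for compact kernels is $(\dagger)$ with $g=2$.

**Part 2.** For large $k$,

$$e^{-CL\varphi(k+L)}\le\tau_k/\tau_{k+L}\le e^{-cL\varphi(k)}.$$

A nonincreasing summable sequence is $O(1/k)$, so the compact case follows from Part 1.

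For exponential kernels, first suppose the lower limit is positive, so that $\varphi\to\infty$. Let $n<n'$ be two positions apart in a chain that starts in a large epoch $k$. Put $g=k(n')-k(n)\ge2$. Then

$$c(g-1)\varphi(k)\le\log(n'/n)\le2^{\gamma(g+1)}.$$

This forces $g-1\ge c\log(2\varphi(k))$. Thus $w_{2L+1}(k)\le\exp(-cL\varphi(k)\log(2\varphi(k)))$, which is summable for large $L$.

Conversely, suppose $\varphi(j)\log(2\varphi(j))=o(\log j)$ along a sequence $j\to\infty$. Fix $L$ and let $g=\lceil C_L\log(2\varphi(j))\rceil$, with $C_L$ large. For large $j$ in the sequence and $j/3\le k\le j/2$, we have $k+Lg\le j$ and

$$\log(\tau_{k+Lg}/\tau_k)\le CLg\,\varphi(j)\le2^{\gamma(g-1)}.$$

By $(\dagger)$, $w_L(k)\ge j^{-o(1)}$ throughout this range of $k$. So (S) fails.

**Part 3.** Suppose $h_n\le n^{-\alpha}$ infinitely often, for some $\alpha>0$. Then $\log\tau_j\le C_1j$ for infinitely many $j$. Fix $L$ and $g\ge2$. In the exponential case, take $g$ so large that $3C_1Lg\le2^{\gamma(g-1)}$. For each such $j$,

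$$\sum_{j/2\le k\le j-Lg}\log(\tau_{k+Lg}/\tau_k)\le Lg\log\tau_j\le C_1Lgj.$$

When $j$ is large, some $k\ge j/2$ therefore has $\log(\tau_{k+Lg}/\tau_k)\le3C_1Lg$. By $(\dagger)$, $w_L(k)$ does not tend to zero.

**Part 4.** A chain satisfies $2^{L-1}\le n_L/n_1\le2(n_L/n_1)^{\alpha\beta}$. If $\alpha\beta<1$, this bounds $L$, so $w_L\equiv0$ for large $L$. If $\alpha\beta\ge1$, put $a=\lceil2^{1/\alpha}\rceil$. Then $n,an,\dots,a^{L-1}n$ is a chain for every $n$, and $w_L(k)\ge a^{1-L}$ for all large $k$. $\square$

**The Last Column of the Table.** Here $\log(1/h_n)=f(\log n)$, where $f(u)=au(\log\log u)^b/\log u$. We have $f'(u)\sim a(\log\log u)^b/\log u$, which is positive and tends to zero. The bandwidths are thus regular once an initial segment is replaced by a constant.

Since $f(\log\tau_k)=k\log2+o(1)$, we have $\log\log\tau_k\sim\log k$. The mean value theorem then gives

$$\log(\tau_{k+1}/\tau_k)\asymp\frac{\log k}{(\log\log k)^b}.$$

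Part 2 gives the first two rows. For the third, $f'\le1/(2\beta)$ eventually. Chains that start late therefore have bounded length, as in Part 4.

### C.2 Proof of Corollary 2

The strong law is Part 4 of Corollary 1. The rate follows the standard calculation (Györfi et al., 2002, Chapter 5), with the tail of the kernel included.

Write $h=h_n$, and let $\omega_i$ be the weight of $Y_i$ in $m_n(x)$, for $x$ in the support of $\mu$. Given the covariates, the mean squared error at $x$ is at most

$$C\sum_i\omega_i^2+C\sum_i\omega_i|X_i-x|^2,$$

which is itself bounded by a constant.

Let $p(x)$ be the $\mu$-mass of the closed ball of radius $h$ around $x$. Let $J$ count the covariates in that ball, and let $J_i$ be the count without $X_i$. On $\{J\ge1\}$,

$$\sum_i\omega_i^2\le\frac C{1+J},\qquad\omega_i\le\frac{CK_h(x-X_i)}{1+J_i}.$$

Each of $\mathbb P(J=0)$, $\mathbb E(1+J)^{-1}$ and $\mathbb E(1+J_i)^{-1}$ is at most $1/(np(x))$. Since $J_i$ is independent of $X_i$,

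$$\mathbb E(m_n(x)-m(x))^2\le\frac C{np(x)}+\frac C{p(x)}\int K_h(x-z)|x-z|^2\mu(dz).$$

Integrate over $x$, using a grid of cubes of diameter $h$ and the bound $p(x)\ge\mu(Q)$ for $x\in Q$. The first term contributes at most $C/(nh^d)$. For each $z$, the second contributes at most

$$C\sum_Q\sup_{x\in Q}K_h(x-z)|x-z|^2\le Ch^2,$$

because $\beta>d+2$. Since $\alpha<1/(d+2)$, the total is $O(n^{-2\alpha})$. $\square$
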